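# A Structural Lemma for Packing Boxes, and a Guarantee Below 3 for 3-Dimensional Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a structural lemma for axis-parallel boxes in any fixed dimension: if the sides that may not be sliced are long and take few values, then a packing can be replaced, at almost no loss, by one with constantly many boxes. Together with a new way of rounding flat boxes, this gives a polynomial-time 2.96-approximation algorithm for 3-dimensional geometric knapsack without rotations. The best previous guarantee was $139/29+\varepsilon\approx4.79$, and 3 is a known barrier for packings into constantly many containers. If the profit/volume ratios lie in a bounded range, and in particular if the packed volume is maximized, the guarantee improves to $2+\varepsilon$, again without rotations. Finally, we give a polynomial-time approximation scheme for any fixed dimension and any fixed number of box types, with arbitrary profits and multiplicities written in binary.

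## 1 Introduction

Most approximation algorithms for geometric packing rest on a proof that some near-optimal packing is simple enough to be enumerated. For rectangles, Bansal, Caprara, Jansen, Prädel and Sviridenko [1] proved such a statement without enlarging the bin. From it they derived a *polynomial-time approximation scheme* (PTAS) for maximizing the occupied area. This paper asks what remains of their approach in three dimensions, where the corresponding problem is that of loading a cargo container.

There are two obstacles. First, thin boxes can be interwoven, so a structural lemma cannot rely on planarity. Second, the lemma of [1] is applied after rounding the thin rectangles to few lengths, which works because a thin rectangle has only one long side. A flat box has two long sides, and they cannot be sorted simultaneously. This difficulty is real, as the 3-dimensional knapsack problem has no PTAS unless P = NP [2].

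We remove the first obstacle in every dimension, by reducing the structural lemma to a statement about intervals on a line. We then show that in three dimensions the second costs at most half of the packed volume.

**Basic notions:** In *$d$-Dim Geometric Knapsack* we are given a set $I$ of boxes, called *items*. Item $i$ has $d$ rational sides in $(0,1]$, volume $v_i$ and profit $p_i\ge0$. A *packing* of a set of items gives each of them, on each axis, a half-open subinterval of $[0,1)$ as long as its side. Any two items must have disjoint intervals on some axis. We seek a packable subset of maximum profit, and denote this profit by opt. Rotations are not allowed unless stated. An algorithm has *guarantee* $\alpha$ if it always obtains profit at least $\mathrm{opt}/\alpha$.

A *chain* on an axis is a set of packed boxes whose intervals on that axis are pairwise disjoint.

**State-of-the-art:** For $d=3$, Diedrich et al. [4] obtained guarantee $7+\varepsilon$. Jansen, Kar, Khan, Sreenivas and Tutas [10] improved this to $139/29+\varepsilon$, and to $4+\varepsilon$ when profits equal volumes. They also showed that packings into constantly many containers, of the kinds they use, cannot give a guarantee below 3. For hypercubes there is a PTAS in every fixed dimension [11]. For a constant number of item types, 1-dimensional bin packing is polynomial [8], but we know of no earlier knapsack scheme for general boxes with $d\ge3$.

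**Our results:** The structural lemma reads as follows. For $d=2$ it plays the role of Lemma 1 of [1].

**Lemma 1 (Structural lemma).** *For all $d,m,q$ and $\zeta>0$ there is a constant $f$ with the following property. Take a packing in the unit $d$-cube in which each side of each box is declared rigid or flexible. Suppose that, on each axis, the rigid sides take at most $m$ values and every chain has at most $q$ rigid sides. Put two boxes in the same class if they have the same flexible axes and the same rigid sides.*

*Then one can delete all but $f$ of the boxes, change their flexible sides, and repack them, so that every class keeps at least a $1-\zeta$ fraction of its volume. No box without flexible sides is deleted.*

Our main result breaks the barrier of [10].

**Theorem 1.** *3-Dim Geometric Knapsack without rotations has a polynomial-time algorithm with guarantee $145/49+\varepsilon$ for every fixed $\varepsilon>0$, and hence one with guarantee $2.96$.*

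**Theorem 2.** *For all fixed $r\ge1$ and $\varepsilon>0$, 3-Dim Geometric Knapsack without rotations, restricted to $p_i/v_i\in[1/r,1]$, has a polynomial-time algorithm with guarantee $2+\varepsilon$.*

**Theorem 3.** *For all fixed $d$ and $m$, $d$-Dim Geometric Knapsack with $m$ item types has a PTAS, with or without orthogonal rotations. Profits are arbitrary, multiplicities are written in binary, and the solution is output as a list of grids of identical items.*

The running times are polynomial but far from practical, and we do not claim that the constants in Theorems 1 and 2 are best possible. We give the applications first and the structural proofs afterwards.

Several ingredients are borrowed. Linear grouping is from [6,13], and emptying a strip along a wall to make room for rounding is used, for example, in [12]. The use of L-packings to pass a container barrier follows Gálvez et al. [7], who did so in the plane. The new ingredients are the interval lemma of Section 5 and the *snap* operation of Section 4, which rounds flat boxes without removing any large one.

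**Tools:** The first observation underlies the packing classes of [5].

**Observation 1 (Re-spacing).** *Suppose the sides on one axis are changed so that every chain of the old packing has total length at most $X$. Then the boxes can be moved along that axis to form a packing within $[0,X)$.*

Indeed, start each box at the largest new length of a chain that lay entirely to its left. Disjoint intervals remain disjoint.

**Observation 2.**

(i) *A set of $k$-dimensional boxes with sides at most $\mu\le1$ can be packed into a box $B$ with sides at most 1 if its volume is at most $\mathrm{vol}(B)-2k\mu$.*

(ii) *([14], in weaker form.) A set of 3-dimensional boxes of total volume $V$ and heights at most $h$, each of whose bases fits into an $a\times b$ rectangle, can be packed over that rectangle within height $8(V/(ab)+h)$.*

*Both packings can be found in polynomial time.*

Part (i) is the usual shelf argument [3], by induction from the trivial case $k=1$. Let $B$ have base measure $a$ and height $h$, and let the boxes have volume $V$. Sort them by decreasing height and cut the list greedily into layers of base measure at most $a-2(k-1)\mu$. Each layer fits by induction. The total height is at most $\mu+V/(a-(2k-1)\mu)\le h$.

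In the unit square, consider *horizontal* rectangles, of width above $1/2$, and *vertical* rectangles, of height above $1/2$. Each rectangle has just one of these designations. An *L-packing with arms* $(w,h)$ is a packing with the vertical rectangles inside $[0,w)\times[0,1)$ and the horizontal ones inside $[0,1)\times[0,h)$.

**Theorem 4 ([7]).** *There is a PTAS for finding a most profitable L-packing with given arms.*

**Observation 3 (cf. [7]).** *In any packing of horizontal and vertical rectangles, the vertical ones can be split into two sets, each of which forms an L-packing together with all the horizontal ones. The arms are the total width of the vertical rectangles used and the total height of the horizontal ones. The same holds with the two roles exchanged.*

*Proof.* Split according to whether the left edge is below $1/2$. By reflection it suffices to treat the set where it is. Stack the horizontal rectangles from the bottom by decreasing width, flush right. Line up the vertical ones from the left by decreasing height, flush with the top.

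Suppose a horizontal rectangle of width $w$ and top edge $Y$ overlaps a vertical one of height $h$ and right edge $X$. Then $X>1-w$ and $Y>1-h$. In the original packing, some vertical rectangle of height at least $h$ has right edge at least $X$ and left edge below $1/2$. It therefore overlaps, on the first axis, every horizontal rectangle of width at least $w$. These have total height at least $Y$, so $Y+h\le1$, a contradiction. ∎

**Theorem 5 ([1]).** *2-Dim Geometric Knapsack has a PTAS when the range of the profit/area ratios is bounded by a constant.*

## 2 A 2.96-Approximation for 3-Dim Geometric Knapsack

In this section we derive Theorem 1 from a rounding lemma, which is proved in Section 4.

**The rounding lemma:** The lemma labels each side of a packed item T, F, W or N. Informally, T means thin, and a long side is labelled F, W or N according as it reaches both, one or none of the two walls on its axis. An item without a label T is *large*. A side labelled W or N of a non-large item is *active*.

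Fix an ordering $(x,y,z)$ of the axes. We use three operations on an axis, each of which keeps an item with at least the following probability.

| operation | T | F | W | N |
|---|---|---|---|---|
| clear | 1 | 0 | 1/2 | 1 |
| trim | 1 | 1 | 1/2 | 1 |
| snap, large item | – | 1 | 1 | 1 |
| snap, other item | 1 | 1 | 1/2 if it has an active side on a later axis, else 1 | 1/4 |

A *scheme* is one of the pairs (snap, snap), (trim, snap) and (clear, clear). Its first operation is applied on $x$ and its second on $y$. We write $\pi_i$ for the product of the two corresponding entries for item $i$.

**Lemma 2.** *For every $\eta\in(0,1/10]$ there are $\gamma>0$ and a polynomial-time algorithm that, given a set $I'$ of items with $p_i\le v_i$, outputs a list of packings of subsets of $I'$ with the following property.*

*Let $D\subseteq I'$ be packed into $B=[0,X_1)\times[0,X_2)\times[0,X_3)$, where $9/10\le X_c\le1$. After discarding items of total volume at most $7\eta$ from $D$, one can label the sides of the others so that:*

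(a) *There are two axes on which all items with at least two labels F have sides above $1/2$.*

(b) *For every ordering and every scheme, the list contains a packing inside $B$ of profit at least $\sum_{i\in D}\pi_ip_i-20\eta$. For (clear, clear), this packing lies within $[0,1-\gamma)$ on both $x$ and $y$.*

**Density classification:** Let $\varepsilon\le1/10$. By trying $O(\log|I|)$ scalings of the profits, we may assume $\mathrm{opt}\in[1/2,1]$. Put $\rho_1=1$. Given $\rho_j$, define
$$\eta=\varepsilon/\rho_j,\qquad \theta=\min\{\eta,\gamma(\eta)\}/2,\qquad \tau=\theta/24,\qquad \rho_{j+1}=\tau^{-3}.$$
Fix an optimal packing. For some $j\le\lceil1/\varepsilon\rceil$, its items with $p_i/v_i\in(\rho_j,\rho_{j+1}]$ have total profit at most $\varepsilon$. The algorithm tries every $j$, and we analyse this one.

Let $I_D=\{i:p_i\le\rho_jv_i\}$ and $I_H=\{i:p_i>\rho_{j+1}v_i\}$. Let $D$ and $H$ be their intersections with the optimal solution. The set $H$ has volume at most $\tau^3$, and so does each single item of $I_H$. Hence each item of $I_H$ has a side at most $\tau$. We fix one such side and call its axis the *thin axis* of the item.

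A side of an item of $I_H$ is *full* if it exceeds $1-2\theta$. An item with two full sides is a *lid*.

Discard from $D$ the items that have an interval missing $[2\theta,1-2\theta)$. Their volume is at most $12\theta$, so their profit is at most $6\varepsilon$. A lid of $H$ with thin axis $c$ overlaps every remaining item of $D$ on the other two axes. It likewise overlaps every other lid of $H$ with thin axis $c$. It is therefore disjoint from all of them on axis $c$.

Let $s_c\le1/10$ be the total thickness of these lids. Cutting their intervals out of each axis packs $D$ into $B=\prod_c[0,1-s_c)$. We apply Lemma 2 to this packing, with $I'=I_D$ and profits divided by $\rho_j$. All the errors in the lemma then amount to $O(\varepsilon)$ in the undivided profits. Number the axes so that those in part (a) are 1 and 2.

**Four solutions:** For each ordering $(x,y,z)$, the algorithm computes the following solutions. It returns the best one found.

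*Solution 1.* Take a packing from the list, with extents $X$ and $Y$ on the axes $x$ and $y$, and move it into $[1-X,1)\times[1-Y,1)\times[0,1)$. Apply Theorem 4, with arms $(1-X,1-Y)$, to the $xy$-projections of the lids of $I_H$ with thin axis $x$ or $y$.

For the packing given by (snap, snap), the arms are at least $(s_x,s_y)$. The relevant lids of $H$ all have $z$-side above $1/2$, so their projections are disjoint. Observation 3 divides them into four sets, any one of which can be dropped to give an L-packing. Hence at least $3/4$ of their profit is available.

*Solutions 2 and 3.* Take a listed packing with extents at most $1-2\theta$ on $x$ and $y$, as provided by (clear, clear), and move it into $[2\theta,1)^2\times[0,1)$. Add the following boxes, called *sheets*, for items of $I_H$.

| used in | sheet | items allowed |
|---|---|---|
| 2 and 3 | $[\theta,2\theta)\times[2\theta,1)\times[0,1)$ | thin axis $x$, $y$-side not full |
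| 2 and 3 | $[2\theta,1)\times[\theta,2\theta)\times[0,1)$ | thin axis $y$, $x$-side not full |
| 2 | $[0,\theta)\times[0,1)\times[0,1)$ | thin axis $x$, $y$-side full |
| 3 | $[0,\theta)\times[0,1)\times[0,\frac12)$ | thin axis $x$, $y$-side full, $z$-side $\le\frac12$ |
| 3 | $[0,1)\times[0,\theta)\times[\frac12,1)$ | thin axis $y$, $x$-side full, $z$-side $\le\frac12$ |

Within each solution the sheets are disjoint, and so are their sets of allowed items. By Observation 2(ii), a sheet holds any allowed set of volume at most $\tau^3$, because $8(2\tau^3+\tau)\le\theta$. We choose such a set with the approximation scheme for ordinary knapsack [9]. This collects a $1-\varepsilon$ fraction of the profit of the allowed items of $H$.

*Solution 4.* Consider all items of $I$ whose $z$-side exceeds $1/2$. Call such an item horizontal if its $x$-side exceeds $1/2$. Otherwise call it vertical if its $y$-side exceeds $1/2$. Apply Theorem 4 to the $xy$-projections of these horizontal and vertical items, with arms $(1,1)$.

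By Observation 3, the best L-packing has at least the profit of the horizontal items of the optimum plus half that of its vertical items.

**Proof of the approximation guarantee:** Average Solutions 1, 2 and 3 over all six orderings. Average Solution 4 over the two orderings with $y=3$. Up to $O(\varepsilon)$, each average is at least $\sum_{i\in D\cup H}c_ip_i$, with the coefficients $c_i$ below. Label patterns are unordered.

| item | Sol. 1 | Sol. 2 | Sol. 3 | Sol. 4 | weighted sum |
|---|---|---|---|---|---|
| $D$: at least two F | 1 | 0 | 0 | 1 | 49 |
| $D$: large, at most one F | 1 | 1/12 | 1/12 | 0 | 49 |
| $D$: FWT | 1 | 1/6 | 1/6 | 0 | 57 |
| $D$: FNT or FTT | 1/2 | 1/3 | 1/3 | 0 | 52.5 |
| $D$: WWT | 1/2 | 5/12 | 5/12 | 0 | 60.5 |
| $D$: non-large, no F, at most one W | 0 | 2/3 | 2/3 | 0 | 64 |
| $H$: no full side | 0 | 2/3 | 2/3 | 0 | 64 |
| $H$: one full side, third side $\le1/2$ | 0 | 1/2 | 2/3 | 0 | 49 |
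| $H$: one full side, third side $>1/2$ | 0 | 1/2 | 1/3 | 1/4 | 49 |
| $H$: lid | 1/2 | 1/3 | 0 | 1/4 | 52.5 |

For $D$, the entries for Solutions 1–3 are lower bounds on the average of $\pi_i$. The entry 1 for Solution 4 follows from Lemma 2(a).

For $H$, the *third side* is the one that is neither full nor on the thin axis. The entries arise as follows.

- An item without full sides is allowed in a sheet whenever its thin axis is not $z$.
- An item with one full side is allowed in both solutions when that side lies on $z$, which has probability $1/3$. When its third side lies on $z$, Solution 2 allows it in one of the two orderings. Solution 3 then allows it in both orderings, provided the third side is at most $1/2$.
- A lid takes part in Solution 1 with probability $2/3$, which gives $\frac23\cdot\frac34=\frac12$. It is allowed in Solution 2 when its thin axis is $x$.
- An item with two sides above $1/2$ takes part in Solution 4 in at least one of the two orderings, and then counts at least half.

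The last column weights the four solutions by $41$, $90$, $6$ and $8$. The weights sum to 145, and every row totals at least 49. The best solution therefore has profit at least $\frac{49}{145}\mathrm{opt}-O(\varepsilon)$. Since $\mathrm{opt}\ge1/2$, Theorem 1 follows. ∎

## 3 A $(2+\varepsilon)$-Approximation for Bounded Profit/Volume Ratios

In this section we prove Theorem 2. Let $\theta\le\min\{\varepsilon,1/10\}$ be a constant with $1/\theta$ an integer, and let $\tau=\theta/24$.

**Total volume at least $\tau^3$:** In this case $\mathrm{opt}\ge\tau^3/(3r)$. This is clear if some item has volume at least $\tau^3$. Otherwise every item has a side at most $\tau$. Then some set of items that are thin on a common axis has volume between $\tau^3/3$ and $4\tau^3/3$, and it fits by Observation 2(ii).

Apply Lemma 2 to an optimal packing, with $\eta=\theta\tau^3/r$ and the scheme (trim, snap). The average of $\pi_i$ over the six orderings is:

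- at least $1/2$ for a large item;
- at least $3/4$ for a non-large item with at most one active side;
- $\frac13(\frac12+\frac12+\frac12)=\frac12$ for WWT;
- $\frac13(\frac14+1+\frac14)=\frac12$ for NNT;
- $\frac16(\frac18+1+\frac12+1+\frac12+\frac14)=\frac9{16}$ for WNT.

So some listed packing has profit at least $\mathrm{opt}/2-27\eta\ge(1/2-O(\theta))\,\mathrm{opt}$.

**Total volume below $\tau^3$:** Give each item a thin axis, on which its side is at most $\tau$. Now call a side *full* if it exceeds $1-3\theta$. By Observation 2(ii), a sheet of thickness $\theta$ and base area at least $\theta/2$ holds *all* items with that thin axis whose bases fit. We use two solutions.

*Solution A.* Choose an axis $z$. Take the items that have a full side on $x$ or $y$ and $z$-side at least $\theta$. Their $xy$-projections have profit/area ratios in $[\theta/r,1]$, so Theorem 5 applies to them. Intersect the optimal packing with a uniformly random plane normal to $z$. This gives a feasible 2-dimensional solution containing each such item of the optimum with probability equal to its $z$-side.

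The projections have total area at most $\tau^3/\theta$. So the horizontal ones have total height at most $\theta$, and the vertical ones have total width at most $\theta$. In the computed solution, push down the horizontal rectangles whose bottom edge is at most $1/2$, and push the others up. No vertical rectangle can obstruct this. Then push the vertical rectangles left and right in the same way.

The region $[\theta,1-\theta)^2\times[0,1)$ is now empty. All items with no full side on $x$ or $y$ fit into the sheets
$$[\theta,2\theta)\times[2\theta,1-\theta)\times[0,1),\quad [2\theta,1-\theta)\times[\theta,2\theta)\times[0,1),\quad [2\theta,1-\theta)^2\times[0,\theta).$$

*Solution B.* Choose a multiple $t$ of $\theta$ in $[2\theta,1-2\theta]$. For each ordering $(a,b,c)$ of the axes, create a sheet for the items that have thin axis $a$ and whose only full side is on $b$. The sheet spans $[0,1)$ on $b$. If $b\equiv a+1\pmod3$, it occupies $[0,\theta)$ on $a$ and $[\theta,t)$ on $c$. Otherwise it occupies $[1-\theta,1)$ on $a$ and $[t,1-\theta)$ on $c$.

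These six sheets are disjoint. Two with the same thin axis lie at opposite walls. If the thin axis of one is the third axis of the other, that axis separates them. In the remaining case they share the third axis and lie on opposite sides of $t$. For random $t$, an item with third side $\lambda$ fits its sheet with probability at least $1-\lambda-O(\theta)$.

Use A, with random $z$, with probability $3/4$, and use B with probability $1/4$. Up to $O(\theta)$, an item of the optimum then counts with the following coefficient:

- $\frac34$ if it has no full side;
- $\frac34\cdot\frac{1+\lambda}3+\frac{1-\lambda}4=\frac12$ if it has one;
- $\frac34\cdot\frac23=\frac12$ if it has two.

The algorithm tries all $z$ and $t$, which proves Theorem 2. ∎

## 4 Rounding a 3-Dimensional Packing

In this section we prove Lemma 2, using Lemma 1. Until the final step we rescale $B$ to the unit cube, which preserves $p_i\le v_i$.

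**Size classification:** Let $\delta_1=\eta$ and $\delta_{j+1}=\min\{\delta_j/2,\ \eta/f(\delta_j)\}$. Here $f(\delta)$ is the bound on the number of containers obtained below, and depends only on $\delta$ and $\eta$.

For some $j\le\lceil3/\eta\rceil$, the items of $D$ with a side in $(\delta_{j+1},\delta_j]$ have volume at most $\eta$. Discard them, and put $\delta=\delta_j$, $\mu=\delta_{j+1}$ and $\zeta=\eta\delta^2$. Every side is now *thin* (at most $\mu$) or *long* (above $\delta$). We take $\gamma=\delta_{\lceil3/\eta\rceil}/4$. Below, "bounded" means bounded in terms of $\delta$ and $\eta$ only.

Call $[0,\delta/2)$ and $[1-\delta/2,1)$ the *margins*. Discard the items with a thin interval that meets a margin. Their volume is at most $6\delta\le6\eta$. Label thin sides T. Label a long side F, W or N according as its interval meets two, one or no margins.

Every interval now meets $[\delta/2,1-\delta/2)$, and every F interval contains it. Two items whose F labels together cover all three axes would therefore overlap. Hence the items with at least two labels F share two F axes. Their sides on these axes exceed $(9/10)^2$ before rescaling, which proves (a).

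Extend every interval that meets a margin up to the corresponding wall. This creates no overlap, since two long intervals meeting the same margin already intersect. We call the resulting boxes *slots*.

The *mass* of a non-large item or slot is the product of its thin sides. The profit of such an item is at most its mass. The volume of such a slot is at least $\delta^2$ times its mass, so any packing of slots has total mass at most $\delta^{-2}$.

We maintain an assignment of items to slots, starting with each item in its own slot. Large items stay in their own slots. A non-large item may be distributed fractionally over slots that have the same thin axes and long sides at least its own. The mass assigned to a slot may not exceed the mass of that slot. If slots lose mass $\lambda$ in total, we scale the assignment down and record a *loss* of at most $\lambda$ in profit. Separately, an operation may *reject* an item, deleting it together with its own slot.

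**Grouping:** Let $G$ be a set of non-large slots that are long on axis $c$, and whose other long sides take a bounded number of values. Divide $G$ into a bounded number of kinds, according to the thin axes and the other long sides.

For a kind of total mass $M$, lay its slots along $[0,M)$ in order of increasing $c$-side, each occupying a length equal to its mass. Call the $c$-sides found at the multiples of $\zeta M$ *thresholds*. Shrink each $c$-side to the largest threshold not exceeding it.

The new side at position $s$ is at least the old side at position $s-\zeta M$. We can therefore shift the contents of the slots by $\zeta M$, losing only the last $\zeta M$ of mass. The total loss is at most $\zeta\delta^{-2}=\eta$, and the $c$-sides in $G$ now take a bounded number of values.

**Trim and clear:** Choose one of the two walls on axis $c$ at random, and reject the items labelled W on $c$ that reach it. For *clear*, also reject the items labelled F on $c$.

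The remaining slots not labelled F lie in an interval of length $1-\delta/2$. Round their long $c$-sides up to multiples of $\delta^2/4$. A chain has at most $1/\delta$ long sides, so its length is now at most $1-\delta/4$. A slot labelled F belongs to no chain with another slot. Hence we can re-space.

**Snap:** Let $G$ consist of the non-large slots that are labelled W on axis $c$ and have no active side on a later axis. Their other long sides either equal 1 or have been processed already. Group them, keeping each against its wall.

Let $\Gamma$ consist of 0, 1, the multiples of $\delta$ between them, and the endpoints on $c$ of the large slots and of the slots in $G$. Its size is bounded. For each open interval between consecutive points of $\Gamma$, toss a fair coin that forbids either left endpoints or right endpoints in that interval. Reject every item whose slot has a long $c$-interval with a forbidden endpoint.

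Large slots, slots in $G$ and slots labelled F are unaffected. Any other slot labelled W survives with probability at least $1/2$. A slot labelled N survives with probability at least $1/4$, since its endpoints are more than $\delta$ apart and so do not share a coin. After the rejections:

> (∗) If $[a,b)$ and $[a',b')$ are long intervals with $b\le a'$, then $[b,a']$ contains a point of $\Gamma$.

Indeed, otherwise $b$ and $a'$ would be subject to the same coin.

Put $g_0=\zeta/|\Gamma|$, and let $\Gamma'$ be $\Gamma$ together with the multiples of $\zeta g_0\delta/2$ in $[0,1]$. Make three changes on axis $c$.

1. Delete the slots whose interval is thin and lies entirely within distance $g_0$ of a point of $\G\kern0pt$, where $\G\kern0pt$ denotes $\Gamma$. They have volume at most $2\zeta$, hence mass at most $2\eta$.
2. Multiply the other thin sides by $1-\zeta$. This loses at most $\eta$.
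3. Extend each long interval outwards to the nearest points of $\Gamma'$.

We check that Observation 1 applies. Take a chain of surviving slots, and let $1-g$ be the total length of its long intervals before the changes.

Suppose first that $g\le g_0$. By (∗), each gap left by the long intervals has a point of $\Gamma$ in its closure. So the chain has no thin member, because of the first change. Again by (∗), its extended intervals are disjoint, so their total length is at most 1.

Suppose instead that $g>g_0$. Then the new length of the chain is at most
$$(1-g)+\zeta g_0+(1-\zeta)g\le1 .$$

So we can re-space. The long $c$-sides now take at most $|\Gamma'|^2$ values, and the whole operation loses at most $4\eta$.

**From slots to containers:** Apply the two operations of the scheme on $x$ and $y$. Then group all non-large slots whose $z$-side is active.

Each operation changes intervals on its own axis only. A slot is grouped only on its last active axis, and clear never follows a grouping. Thus no grouped slot is rejected later, so a rejection never affects the assignment of other items. Item $i$ escapes rejection with probability at least $\pi_i$. Here an item whose slot was deleted is not considered rejected, as its profit has already been counted as a loss.

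There are at most $\delta^{-3}$ large slots, so all long sides now take a bounded number of values. Apply Lemma 1, with the long sides rigid and $q=\lceil1/\delta\rceil$. For (clear, clear), apply it inside the box with sides $1-\delta/4$ on $x$ and $y$. We obtain at most $f=f(\delta)$ slots, called *containers*, at a further loss of at most $\eta$.

The losses total at most $10\eta$. For some outcome of the coins, the containers therefore admit an assignment of profit
$$P\ge\sum_{i\in D}\pi_ip_i-10\eta .$$

**Enumeration:** Undo the rescaling. The assignment stays feasible, since the masses of a container and of its items change by the same factor. An item is *eligible* for a container if its sides on the container's thin axes are at most $\mu$ and its other sides fit. Its mass there is the product of the former sides, which is at least its profit.

Shrink each rigid side of a container to the largest corresponding side of an item assigned to it, and delete unused containers. Round the flexible sides down to multiples of $\mu$, losing at most $3\mu$ per container.

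The algorithm enumerates the following, in polynomially many ways:

- the index $j$;
- the containers, with their thin axes;
- the distinct items placed in the containers that have no thin axis;
- for each pair of containers, an axis separating them and their order on it.

It places the containers as close to the origin as these relations permit, and skips the guess if they do not fit. For the correct guess, the extents are no larger than in the packing constructed above.

Next it solves the assignment linear program for the other items, with each capacity reduced by $6\mu$ but not below zero. This program has one constraint per item and at most $f$ further constraints. An optimal vertex therefore has at most $f$ fractional items, each of profit at most $\mu$. Drop these items and pack the rest by Observation 2(i).

The resulting profit is at least $P-10f\mu\ge P-10\eta$. This proves Lemma 2. ∎

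## 5 Proof of the Structural Lemma

The idea is to treat one axis at a time, replacing length by a measure with few atoms. We first prove the required statement about intervals.

**Lemma 3.** *Let $J_u\subseteq[0,1)$ be finitely many half-open intervals, each rigid or flexible. Suppose that the rigid ones have at most $m$ different lengths, and that every chain has at most $q$ rigid members. Give each flexible interval a vector $a_u\in\mathbb R^K$, and let $\zeta>0$. Put $N=\lceil2(q+1)/\zeta\rceil$ and*
$$A(m,q,K,\zeta)=(K+1)\bigl((N+1)(q+1)^{2m}+1\bigr).$$
*Then there is a measure $\nu$, supported on at most $A(m,q,K,\zeta)$ points, such that:*

(a) *$\sum\nu(J_u)\,a_u=\sum|J_u|\,a_u$, where both sums are over the flexible intervals;*

(b) *if the rigid members of a chain have total length $1-g$, then its flexible members have total $\nu$-measure at most $(1+\zeta)g$.*

*Proof.* Let $\Sigma$ be the set of sums of at most $q$ rigid lengths, with repetitions allowed. Then $|\Sigma|\le(q+1)^m$. Cut $[0,1)$ into half-open *parts* at the points
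$$\sigma+k(1-\sigma')/N,\qquad \sigma,\sigma'\in\Sigma,\quad 0\le k\le N .$$

Let $\phi(s)$ be the sum of $a_u$ over the flexible intervals containing $s$. This function takes finitely many values. By Carathéodory's theorem, its average over a part $Q$ is a convex combination of its values at $K+1$ points of $Q$. Give these points the corresponding weights, multiplied by $|Q|$. This defines $\nu$. We have $\nu(Q)=|Q|$ for every part and $\int\phi\,d\nu=\int\phi\,ds$, which is (a).

For (b), the rigid members of the chain leave at most $q+1$ gaps, of total length $g$. If the rigid members to the left of a gap have total length $\sigma$, then the gap lies in $[\sigma,\sigma+g)$. Both $\sigma$ and $1-g$ belong to $\Sigma$, so every part that meets the gap has length at most $g/N$.

The $\nu$-measure of a gap therefore exceeds its length by at most $2g/N$. Summing over the gaps gives at most $g+2(q+1)g/N\le(1+\zeta)g$. ∎

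The error in (b) is relative to the free length $g$, however small that is. This is why the bin need not be enlarged.

*Proof of Lemma 1.* We may assume $\zeta<1$. There are at most $K=(m+1)^d$ classes. Put $A=A(m,q,K,\zeta/d)$, and process the axes in turn.

On axis $c$, let $a_u$ be the unit vector of the class of box $u$, multiplied by the product of its current sides on the other axes. Apply Lemma 3 with accuracy $\zeta/d$. Replace each flexible side $|J_u|$ by $(1-\zeta/d)\,\nu(J_u)$, and delete the box if this is zero.

By (b), every chain still has length at most 1, so we can re-space. By (a), the volume of each class is multiplied by 1 or by $1-\zeta/d$. The hypotheses on the other axes are preserved.

A chain of surviving boxes has at most $q+A$ members, because each of its flexible members contained its own atom. The new $c$-sides take at most $m+A^2$ values, because $\nu(J_u)$ is determined by the first and last atoms in $J_u$. After re-spacing, there are thus at most
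$$F=(m+A^2+1)^{q+A}$$
distinct intervals on axis $c$. Later steps do not change them.

At the end, distinct boxes have distinct $d$-tuples of intervals, so at most $f=F^d$ boxes remain. Each class keeps at least a fraction $(1-\zeta/d)^d\ge1-\zeta$ of its volume. ∎

## 6 A PTAS for a Fixed Number of Item Types

With arbitrary profits, a type of negligible volume may carry most of the profit. We therefore need a version of Lemma 1 that keeps whole items, and nearly all items of every type. A *grid* is a $k_1\times\dots\times k_d$ array of identical, identically oriented boxes.

**Lemma 4.** *For all $d,m$ and $\varepsilon\in(0,1)$ there is a constant $f$ with the following property. Every packing of boxes of $m$ types in the unit $d$-cube, without rotations, can be replaced by a packing of at most $f$ grids that has at least $1-\varepsilon$ times as many boxes of each type.*

*Proof.* Let $\zeta=\varepsilon/(3d)$. Regard each box as a grid, and process the axes in turn. When axis $c$ is reached, each grid $u$ consists of some number $n_u$ of boxes, in a single layer along $c$. Its interval $J_u$ therefore has one of $m$ lengths.

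Put $R_0=\emptyset$ and $q_0=0$. Given $q_t$, let $\Sigma_t$ be the set of sums of at most $q_t$ of these lengths, and define
$$A_t=A(m,q_t,m,\zeta),\qquad M_t=\lceil A_t/\zeta\rceil,\qquad q_{t+1}=m(q_t+1)^mM_t,$$
$$R_{t+1}=\{u:\ J_u\subseteq[\sigma,\sigma+M_t|J_u|)\text{ for some }\sigma\in\Sigma_t\}.$$
The sets $R_t$ increase with $t$. A chain has at most $q_{t+1}$ members in $R_{t+1}$, namely at most $M_t$ for each length and each $\sigma$.

Give $u$ a weight equal to $n_u$ divided by the current number of boxes of its type. The total weight is at most $m$. So for some $t<\lceil m/\zeta\rceil$, the set $R_{t+1}\setminus R_t$ has weight at most $\zeta$. Delete this set. Declare the grids in $R_t$ rigid and the remaining ones flexible.

Suppose a flexible $u$ belongs to a chain whose rigid members have total length $1-g$. As in Lemma 3, $J_u\subseteq[\sigma,\sigma+g)$ for some $\sigma\in\Sigma_t$. Since $u\notin R_{t+1}$, it follows that $|J_u|<g/M_t$.

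Apply Lemma 3, with $a_u$ equal to $n_u/|J_u|$ times the unit vector of the type of $u$. Give each flexible grid
$$k_u=\left\lceil(1-2\zeta)\,\nu(J_u)/|J_u|\right\rceil$$
layers along $c$, and delete it if $k_u=0$. At most $A_t$ flexible members of a chain survive. Their new total length is at most
$$(1-2\zeta)(1+\zeta)g+A_t\,g/M_t\le g,$$
so we can re-space. By Lemma 3(a), each type keeps at least a fraction $(1-\zeta)(1-2\zeta)\ge1-3\zeta$ of its boxes.

Surviving chains have at most $q_t+A_t$ members, and the new sides take at most $m(1+A_t^2)$ values. So the number of distinct intervals on axis $c$ is bounded in terms of $m$ and $\zeta$. After all $d$ axes have been processed, the number of grids is bounded as in Lemma 1. Each type has kept at least a fraction $1-3d\zeta=1-\varepsilon$ of its boxes. ∎

*Proof of Theorem 3.* If rotations are allowed, treat each orientation as a separate type when applying Lemma 4.

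Apply the lemma to an optimal packing. Round the number of layers of each grid, on each axis, down to the nearest number of the form $\lceil(1+\varepsilon/d)^k\rceil$. This loses a further factor of at most $1-\varepsilon$ for each type. For input length $L$, there are $O(dL/\varepsilon)$ possible values for each of the at most $fd$ layer counts.

Enumerate the types of the grids, their layer counts, and their pairwise separating relations. Test each choice by placing the grids as close to the origin as the relations permit.

If a feasible choice provides $N_j$ positions for input type $j$, which has multiplicity $b_j$ and profit $p_j$, its value is $\sum_jp_j\min\{b_j,N_j\}$. Surplus positions are left empty. The best choice has value at least $(1-\varepsilon)^2\,\mathrm{opt}$, and the running time is polynomial in $L$. ∎
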